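# On the Complexity of Approximating the Littlestone Dimension

Claude

*Autonomous unpublished manuscript*

A small circuit can describe an exponentially large collection of sets. Mossel and Umans showed that the VC dimension of such a collection, although $\Sigma_3^p$-hard to compute, can be approximated within a factor 2 in AM. We prove that approximation brings no such relief for the Littlestone dimension, the optimal mistake bound of online learning. For circuits with $N$ inputs and every $\epsilon>0$:

- approximating the Littlestone dimension within a factor $N^{1-\epsilon}$ is PSPACE-complete, even for collections of VC dimension at most 1,
- the same factor is PSPACE-hard for the sample complexity of pure differentially private learning and for randomized one-way communication complexity, and
- unless PSPACE = PH, every polynomial-time learner with an oracle in PH makes more than $N^{1-\epsilon}$ mistakes on some collection for which $N^\epsilon$ suffice.

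The main tool is a strengthening of IP = PSPACE. Every language in PSPACE has an interactive proof with $T$ public coins in which a cheating prover succeeds on at most $2^{T^\epsilon}$ of the $2^T$ coin sequences.

## 1. INTRODUCTION

Two parameters govern the learnability of a collection of sets. The VC dimension determines how many random examples are needed. The Littlestone dimension is the number of mistakes made by the best learner when an adversary presents the examples one at a time [14]. It is also a lower bound, up to a constant factor, on the sample complexity of pure differentially private learning and on one-way communication complexity [6].

Suppose that the collection is described by a circuit $C$ with $N$ inputs, which receives the name of a set and a point and decides membership. Schaefer proved that computing the VC dimension is then $\Sigma_3^p$-complete [20], and that computing the Littlestone dimension, which he calls the K-dimension, is PSPACE-complete [21].

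Mossel and Umans [19] determined what happens to the first of these problems when an approximate answer is allowed. It remains $\Sigma_3^p$-hard for constant factors below 2, but it is AM-complete for every factor from 2 to $N^{1-\epsilon}$. So estimating the sample complexity of PAC learning is essentially no harder than NP.

Their work leaves the corresponding question for the Littlestone dimension unanswered. Their AM-hardness reduction applies to it, because the negative instances have few distinct sets, and we know of no stronger hardness of approximation in this model. Their protocol, however, has Merlin name all the points at once, whereas the Littlestone dimension lets each point depend on the earlier labels. The approximation problem could therefore have been anywhere between AM and PSPACE. Subsequent work on the Littlestone dimension [17, 18], like the earlier [8], concerns collections given by their full incidence matrix, for which quasi-polynomial time suffices.

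We show that the problem is at the top of this range. For every $\epsilon>0$, it is PSPACE-hard to distinguish

- circuits whose Littlestone dimension is at least $N^{1-\epsilon}$, from
- circuits whose Littlestone dimension and randomized one-way communication complexity are both at most $N^{\epsilon}$.

The Littlestone dimension never exceeds $N$, so the exponent of the gap is optimal. All the collections we construct have VC dimension at most 1 and are PAC learnable in polynomial time.

The reduction also limits learning algorithms. With a counting oracle, the halving algorithm [14] makes at most $N$ mistakes. We show that even on collections of dimension $N^\epsilon$, improving this to $N^{1-\epsilon}$ requires an oracle $A$ with $\mathrm{PSPACE}\subseteq\mathrm{NP}^A$. Schaefer [21] obtained PSPACE-hardness for exactly optimal learners. Other lower bounds for online learning rely on cryptography [2], or apply to learners that see the collection only through a specified oracle [11, 12].

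The AM-hardness proof in [19] uses dispersers, following Sipser [24], to make a two-message game err on only $2^{T^\epsilon}$ of its $2^T$ random strings; see also [9]. We need the same guarantee for polynomially many rounds. Known methods for saving randomness in interactive proofs [1], or for running them with imperfect randomness [5], draw fresh entropy throughout the interaction. In our setting almost every round may have none. Moreover, in the usual protocol for PSPACE, one lucky round lets a cheating Merlin play honestly from then on. We give a protocol in which he must be lucky in nearly all rounds. A second difficulty has no counterpart for the VC dimension: Merlin's own choices contribute to the Littlestone dimension. We handle it by using his messages as the coins of a further game. No PCP machinery is needed, in contrast to the PSPACE-hardness of approximation results in [4].

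Section 2 contains definitions and two known lemmas. In Section 3 we construct the interactive proofs, and in Section 4 we use them to prove the main theorem. Section 5 treats private learning and communication, and Section 6 treats learners with oracles.

## 2. PRELIMINARIES

Logarithms are to base 2. A circuit $C(\sigma,\pi)$ encodes the collection that contains, for each *name* $\sigma$, the set of *points* $\{\pi : C(\sigma,\pi)=1\}$. As in [19], $N$ denotes the total number of input bits, and our circuits have size polynomial in $N$.

**Definition 2.1.** A *mistake tree* of depth $k$ assigns a point $\pi_b$ to each binary string $b$ of length less than $k$. It is *shattered* by $C$ if for every $b\in\{0,1\}^k$ there is a name $\sigma$ with
$$C(\sigma,\pi_{b_1\cdots b_{t-1}})=b_t\qquad (t=1,\dots,k).$$
The *Littlestone dimension* $\mathrm{Ldim}(C)$ is the largest depth of a shattered mistake tree.

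An *online learner* is shown points one at a time. For each point $\pi$ it predicts $C(\sigma,\pi)$, where $\sigma$ is fixed but unknown, and it is then told the correct value. By descending a shattered tree and contradicting every prediction, an adversary forces any deterministic learner to make $\mathrm{Ldim}(C)$ mistakes in a row. Littlestone [14] showed that some learner never makes more.

Distinct strings $b$ in Definition 2.1 require distinct names, so $\mathrm{Ldim}(C)\le N$. Furthermore,
$$\mathrm{Ldim}(C)\ge k\iff \exists\pi_1\forall b_1\cdots\exists\pi_k\forall b_k\,\exists\sigma\ \bigwedge_{t=1}^k C(\sigma,\pi_t)=b_t. \tag{1}$$
Hence the dimension can be computed in polynomial space.

**Definition 2.2.** *Littlestone dimension with gap $g$* is the promise problem whose instances are pairs $(C,k)$. An instance is positive if $\mathrm{Ldim}(C)\ge k$, and negative if $\mathrm{Ldim}(C)<k/g$.

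We will twice use the weighted majority algorithm of Littlestone and Warmuth. An *expert* is any deterministic prediction rule, and its predictions need not be binary.

**Lemma 2.1** ([15]). For every nonempty finite set $\mathcal E$ of experts there is a deterministic predictor with the following property. On any sequence on which some expert errs at most $M$ times, the predictor errs at most $3(M+\log|\mathcal E|)$ times.

**Proof.** Start each expert with weight 1, and halve its weight whenever it errs. Predict a value of greatest total weight. When this prediction is wrong, at least half of the weight is on wrong values, so the total falls to at most $3/4$ of what it was. After $M'$ mistakes we have $2^{-M}\le(3/4)^{M'}|\mathcal E|$, and $\log(4/3)>1/3$. ∎

The second lemma is the arithmetization behind IP = PSPACE [16, 22], in Shen's form [23]. A similar formulation appears in [25]. We write $z^{i\leftarrow b}$ for the vector $z$ with its $i$-th coordinate replaced by $b$.

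**Lemma 2.2.** Let $L\in\mathrm{PSPACE}$. To each input $x$ one can associate polynomials $f_0,\dots,f_r\in\mathbb F_2[z_1,\dots,z_v]$ of total degree at most $\Delta$. The parameters $v,r,\Delta$ are polynomially bounded and polynomial-time computable, $r\ge\max(2,|x|)$, and the following hold.

- $f_0(0,\dots,0)=1$ if and only if $x\in L$.
- $f_r$ has an arithmetic formula that is computable from $x$ in polynomial time.
- For $1\le j\le r$ one can find in polynomial time an index $i(j)$ and a constant-size formula $G_j$ such that
$$f_{j-1}(z)=G_j\big(z,\ f_j(z^{i(j)\leftarrow0}),\ f_j(z^{i(j)\leftarrow1})\big). \tag{2}$$

**Proof.** Reduce $x$ to a quantified 3CNF formula with $v\ge\max(1,|x|)$ variables, and let $f_r$ be the arithmetization of the 3CNF over $\mathbb F_2$. Eliminate the quantifiers from the inside out, linearizing all $v$ variables before each elimination. This takes $r=v(v+1)$ steps of the form (2). The formula $G_j(z,a,b)$ is $ab$ for a universal quantifier, $a+b+ab$ for an existential quantifier, and $(1+z_i)a+z_ib$ for the linearization of $z_i$.

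Linearization preserves values at Boolean points and does not raise the degree. Quantifiers are applied only to multilinear polynomials. So $\Delta=\max(2v,3m)$ suffices, where $m$ is the number of clauses. ∎

## 3. A PREDICTION PROBLEM

Soundness of an interactive proof ordinarily means that few coin sequences lead to acceptance. We ask for more: on a false statement, an observer should be able to predict nearly all of Arthur's moves for as long as Merlin has not been caught.

**Definition 3.1.** A *game* with move lengths $n_1,\dots,n_T\ge1$ has $T$ rounds. In round $t$, Merlin sends a *message*, which is a binary string of a prescribed positive length. A deterministic *test* is then applied to the transcript so far. Finally Arthur makes a *move*, which is any string in $\{0,1\}^{n_t}$. A transcript, complete or not, is *legal* if it passes the tests that follow the messages it contains.

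- The game is *winnable* if Merlin has a strategy that keeps the transcript legal against every sequence of moves.
- The game is *$M$-predictable* if some function guesses each move from the transcript preceding it, and is wrong at most $M$ times along every legal transcript.

The predictor need not be efficient. Note that a move never turns a legal transcript into an illegal one.

Our games depend on an input $x$ and on the move lengths. We call them *explicit* if the message lengths can be computed, and the tests carried out, in time polynomial in $|x|$ and $n=\sum_t n_t$.

Throughout this section fix a language $L\in\mathrm{PSPACE}$ and an integer constant $c\ge2$. With $r$ and $\Delta$ as in Lemma 2.2, put
$$K=r^c,\qquad D=2K\Delta,\qquad \lambda=3Kr(D+1). \tag{3}$$
These numbers are polynomial in $|x|$ and do not depend on the number of rounds.

**Theorem 3.1.** Let $T=K^h$ with $h\ge1$, and let $n_1,\dots,n_T$ be move lengths with sum $n$. There is an explicit game with these move lengths in which the messages have total length at most $\lambda n\log T$, and

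- if $x\in L$, the game is winnable;
- if $x\notin L$, the game is $\lambda T^{1/c}$-predictable.

We begin with a game of $K$ rounds. The usual protocol holds one claim, about some $f_j$, and trades it for a claim about $f_{j+1}$. Ours never discards a claim, and in every round it tries to advance all of them. A false claim about $f_j$ thus waits for an unlucky move, and then produces a false claim about $f_{j+1}$. The standard device of passing a curve through several points keeps the number of claims small. The analysis is in the style of round-by-round soundness [3].

**Lemma 3.1.** For any move lengths $n_1,\dots,n_K$ with sum $n$, there is an explicit game whose messages have total length at most $\lambda n$, and which is winnable if $x\in L$.

If $x\notin L$, then each legal transcript ending in a message determines a *list* of at most $D$ candidates for the next move. In a legal transcript with $t$ messages, at most $r-1$ of the first $t-1$ moves are outside their lists.

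**Proof.** Let $s$ be the least integer of the form $2\cdot3^a$ with $s\ge n$, so that $s\le3n$. We work in
$$\mathbb F=\mathbb F_2[X]/(X^s+X^{s/2}+1),$$
which is a field for such $s$ [26]. Padding with zeros identifies the moves of each round with distinct elements of $\mathbb F$. Since $|\mathbb F|\ge2^K\ge2K$, we can fix distinct elements $\alpha_{e,b}$ for $1\le e\le K$ and $b\in\{0,1\}$.

A *$j$-claim* is a pair $(z,a)\in\mathbb F^v\times\mathbb F$, and it is *true* if $f_j(z)=a$. The transcript determines a sequence $P_j$ of $j$-claims for each $0\le j\le r$. Initially $P_0$ consists of the claim $((0,\dots,0),1)$, and the other sequences are empty. At the start of every round each $P_j$ will have at most $K$ entries.

**Protocol for one round**

- For each $j=1,\dots,r$, write $P_{j-1}=((z_1,a_1),\dots,(z_u,a_u))$. Let $\gamma_j:\mathbb F\to\mathbb F^v$ be the interpolating curve of degree less than $2u$ with $\gamma_j(\alpha_{e,b})=z_e^{\,i(j)\leftarrow b}$ for all $e\le u$ and $b\in\{0,1\}$. If $u=0$, take $\gamma_j=0$.
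- Merlin sends the coefficients of univariate polynomials $p_1,\dots,p_r$ of degree at most $D$.
- The test checks that all claims in $P_r$ are true. It also checks, for every $j$ and every entry $(z_e,a_e)$ of $P_{j-1}$, that
$$a_e=G_j\big(z_e,\ p_j(\alpha_{e,0}),\ p_j(\alpha_{e,1})\big). \tag{4}$$
- Arthur makes a move $y$. For each $j=1,\dots,r$, the claim $(\gamma_j(y),p_j(y))$ is appended to $P_j$.

The game is explicit, and its messages have total length $Kr(D+1)s\le\lambda n$.

If $x\in L$, Merlin always sends $p_j=f_j\circ\gamma_j$, which has degree at most $D$. Every claim is then true, whatever the moves, and (4) follows from (2).

Suppose $x\notin L$, and consider a round whose test is passed. Define the *level* of the round to be the largest $j$ for which $P_j$ contains a false claim at the start of the round. It exists because the claim in $P_0$ is false, and it is less than $r$ because $P_r$ is checked.

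If the level is $j$, then $p_{j+1}\ne f_{j+1}\circ\gamma_{j+1}$. Otherwise (2) and (4) would make every claim in $P_j$ true. Let the list consist of the moves at which these two polynomials agree; there are at most $D$ of them. Any other move appends a false claim to $P_{j+1}$.

Claims are never removed, so the level never decreases, and it increases after each move outside its list. The level is 0 in round 1 and at most $r-1$ in round $t$. This proves the lemma. ∎

The overhead $\lambda$ in Lemma 3.1 grows with the number of rounds. To obtain a long game with small overhead, we run the short game on many time scales at once.

**Proof of Theorem 3.1.** Identify the rounds, in order, with the leaves of a complete $K$-ary tree of height $h$. The *content* of a node is the concatenation of the moves at the leaves below it.

At each internal node we play a copy of the game from Lemma 3.1, whose $K$ moves are the contents of the node's children. The $t$-th message of this copy is sent, and tested, in the round of the first leaf below the $t$-th child. By then the contents of the earlier children are known. Merlin's message in a round is the concatenation of all the messages due in that round, and the test is the conjunction of their tests.

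The copies at any one depth use at most $\lambda n$ message bits together. The total is therefore at most $\lambda nh\le\lambda n\log T$. The game is explicit, and if $x\in L$ then Merlin wins by winning every copy.

Now let $x\notin L$ and fix a legal transcript. Say that a non-root node has been *entered* if the message in the round of its first leaf has been sent. At that moment, the copy at its parent supplies a list of at most $D$ candidates for its content. Call the node *listed* if its content is complete and belongs to this list. Define the *active* nodes from the top down: the root is active, and a child of an active node is active if it has been entered and is not listed.

By Lemma 3.1, a node has at most $r-1$ active children other than the last child entered, and so at most $r$ in all. There are consequently at most $r^h$ active leaves, and at most $1+r+\dots+r^{h-1}\le r^h$ active internal nodes.

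Record one symbol from $\{0,\dots,D\}$ for each entered child of an active node, taking these children in preorder. The symbol is 0 if the child is active. Otherwise it is the position of the child's content in the lexicographically ordered list. Pad the record to length $Kr^h$.

Each string of this length defines an expert, who reads it as a record while the transcript unfolds. Whenever a child of a node he considers active is entered, he reads the next symbol. If it is 0, he marks the child active. Otherwise he takes the indicated list entry as his prediction for all the moves below that child. If he has no prediction for a move, he guesses the all-zero string.

The expert holding the true record can err only at active leaves, since every other entered leaf lies at or below a listed child of an active node. The set of experts does not depend on the transcript. Lemma 2.1 thus gives a single predictor whose number of mistakes on any legal transcript is at most
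$$3\big(r^h+Kr^h\log(D+1)\big)\le\lambda r^h=\lambda T^{1/c}.\qquad ∎$$

Taking single bits as moves extends the amplification lemma of [19, Lemma 6.2] from AM to PSPACE.

**Corollary 3.1.** For every $L\in\mathrm{PSPACE}$ and $\delta>0$, there is a public-coin interactive proof for $L$ with perfect completeness in which Arthur tosses $T=\mathrm{poly}(|x|)$ coins and Merlin sends at most $T^{1+\delta}$ bits. If $x\notin L$, each deterministic strategy of Merlin is accepted on at most $2^{T^\delta}$ coin sequences.

**Proof.** Take $c\ge\max(2,3/\delta)$, let all move lengths be 1, and accept if the complete transcript is legal. Let $T$ be the least power of $K$ that exceeds both $\lambda^c$ and a sufficiently large constant. Then $\lambda T\log T\le T^{1+\delta}$.

If $x\notin L$, the game is $T^{2/c}$-predictable. Once Merlin's strategy is fixed, a coin sequence can be recovered from the set of rounds in which the predictor errs. So at most $(T+1)^{T^{2/c}}\le2^{T^\delta}$ sequences are accepted. ∎

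In particular, the soundness error is at most $2^{-T^\delta}$ when the coins come from any distribution of min-entropy $2T^\delta$, however that entropy is spread over the rounds.

## 4. PSPACE-HARDNESS

There is a natural way to turn a game into a collection of sets. The points are partial transcripts, and the set named by a transcript consists of its legal prefixes. If the game is winnable, each of Arthur's coins can be made to cost the learner a mistake. If it is predictable, the coins cost him little. But he must learn Merlin's messages as well, and a round in which Merlin has two legal messages may cost him a mistake. Since there are as many messages as coins, this construction does not yet give a gap.

Theorem 3.1 allows moves of arbitrary lengths, so we can group Merlin's messages into blocks of $w$ and use the blocks as *Arthur's moves in a second game*. On a false statement, this makes the messages of the first game predictable. The second game has $w$ times fewer messages, and after a constant number of repetitions only $w$ messages remain unaccounted for. They are long, but length does not matter, because a point contains a message either in full or not at all. Deriving challenges from the prover's messages recalls the Fiat–Shamir transformation [7], though here there is no hashing and no cryptographic assumption.

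**Theorem 4.1.** For every $L\in\mathrm{PSPACE}$ and $0<\epsilon<1/2$, there is a polynomial-time reduction that maps $x$ to a circuit $C$ with $N$ inputs and VC dimension at most 1, such that
$$x\in L\Rightarrow \mathrm{Ldim}(C)\ge N^{1-\epsilon},\qquad x\notin L\Rightarrow\mathrm{Ldim}(C)\le N^{\epsilon}.$$
Consequently, Littlestone dimension with gap $N^{1-\epsilon}$ is PSPACE-complete for every constant $0<\epsilon\le1$.

**Proof.** Fix an integer $c\ge4/\epsilon$, and take $K$ and $\lambda$ from (3). Let $w$ be the least power of $K$ that exceeds both $\lambda^c$ and a sufficiently large constant depending on $c$. Put $T=w^c$. Both $w$ and $T$ are polynomial in $|x|$.

Consider the complete $w$-ary tree of height $c$, with its $T$ leaves at height 0. Each non-root node will carry a *symbol*, which is a binary string of a length fixed in advance. Symbols at the leaves are single bits. For $g=1,\dots,c-1$ in turn, let $\Gamma_g$ be the game of Theorem 3.1 with one round for each of the $w^{c-g}$ nodes of height $g$, from left to right. In the round of a node $u$:

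- the message is the symbol at $u$, and
- the move is the concatenation of the symbols at the children of $u$.

The symbol lengths at height $g-1$ determine the move lengths of $\Gamma_g$, and Theorem 3.1 then determines the symbol lengths at height $g$. The total length of the symbols at height $g$ is at most $T(\lambda\log T)^g$.

List the non-root nodes in preorder, and let $S\le2T$ be their number. A *history* of length $\ell\le S$ assigns symbols to the first $\ell$ nodes. We write $\pi\preceq\sigma$ if the history $\pi$ is an initial segment of $\sigma$.

If $u$ has height $g\ge1$, then all nodes of that height to its left precede $u$, as do their children. A history that reaches $u$ therefore contains the transcript of $\Gamma_g$ up to and including the message at $u$. Call a history *legal* if the corresponding test is passed at every internal node that it reaches. Initial segments of legal histories are legal.

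Both the names and the points of our collection are histories, and
$$C(\sigma,\pi)=\begin{cases}1&\text{if $\pi$ is legal and }\pi\preceq\sigma,\\0&\text{otherwise.}\end{cases}$$
We encode a history by symbols for all $S$ nodes together with a length $\ell$. Symbols after the $\ell$-th are ignored, and lengths above $S$ are read as $S$. Since the games are explicit, $C$ can be built in polynomial time. Its number of inputs satisfies
$$w^c\le N\le4cT(\lambda\log T)^{c-1}\le w^{c+2}, \tag{5}$$
where the last step uses $\lambda^c\le w$ and the fact that $w$ is large. Also $N\ge\lambda\ge|x|$, so the size of $C$ is polynomial in $N$.

If a set in the collection contains two points, then both are legal and one is an initial segment of the other. Every set containing the longer one then contains the shorter. Hence no pair of points is shattered, and the VC dimension is at most 1.

**Claim 1.** If $x\in L$, then $\mathrm{Ldim}(C)\ge T$.

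Fix a winning strategy in each $\Gamma_g$. For $b\in\{0,1\}^T$, build a history $\sigma_b$ of length $S$ in preorder. Place $b_t$ at the $t$-th leaf, and at each internal node place the message prescribed by the strategy for its height. The strategies win against arbitrary moves, so $\sigma_b$ is legal.

The part of $\sigma_b$ before the $t$-th leaf depends only on $b_1,\dots,b_{t-1}$. Let $\pi_{b_1\cdots b_{t-1}}$ be this part followed by the symbol 1. It is legal, and it is an initial segment of $\sigma_b$ exactly when $b_t=1$. These points form a shattered mistake tree of depth $T$. ∎

**Claim 2.** If $x\notin L$, there is a function $Q$ that guesses the next symbol of a history and has the following property. For every legal history $\sigma$, the set of *deviations*
$$\mathrm{Dev}(\sigma)=\{i:\ \sigma_i\ne Q(\sigma_1,\dots,\sigma_{i-1})\}$$
has at most $B=cw^3$ elements.

If the next node has height $c-1$, let $Q$ guess the all-zero string. Otherwise its parent $u$ has some height $g\le c-1$. In that case $Q$ applies the predictor for $\Gamma_g$ to the transcript ending with the message at $u$, and outputs the part of the predicted move that belongs to the next node.

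A legal history yields a legal transcript of each $\Gamma_g$, after we complete the last move arbitrarily if it is unfinished. The game has at most $w^c$ rounds, so at most $\lambda w$ of its moves are mispredicted. Each deviation at height $g-1$ lies in a mispredicted move, and a move consists of $w$ symbols. There are only $w$ nodes of height $c-1$. The number of deviations is therefore at most $w+(c-1)\lambda w^2\le cw^3$. ∎

**Claim 3.** If $x\notin L$, then $\mathrm{Ldim}(C)\le w^4$.

It suffices to give a deterministic learner that makes at most $w^4$ mistakes. We may assume that the unknown name $\sigma$ is legal, because its longest legal initial segment names the same set.

We use one expert for each pair $(\ell,J)$ with $0\le\ell\le S$, $J\subseteq\{1,\dots,\ell\}$ and $|J|\le B$. There are at most $(S+1)^{B+1}$ such pairs. Whenever a point is labeled 1, the expert stores the symbols that it has at positions in $J$. On a new point $\pi$, he predicts 1 if and only if $\pi$ has length at most $\ell$ and each of its positions $i$ satisfies the following:

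- if $i\notin J$, then $\pi_i=Q(\pi_1,\dots,\pi_{i-1})$;
- if $i\in J$, then a symbol has been stored for $i$, and it equals $\pi_i$.

Consider the expert for whom $\ell$ is the length of $\sigma$ and $J=\mathrm{Dev}(\sigma)$. Every symbol he stores agrees with $\sigma$. If he predicts 1, induction on $i$ gives $\pi\preceq\sigma$, so he is right. If he predicts 0 and is wrong, then $\pi\preceq\sigma$, and $\pi$ reaches a position of $J$ for which nothing has been stored. He now stores that symbol. He therefore errs at most $B$ times.

Lemma 2.1 gives a learner that makes at most $3\big(B+(B+1)\log(S+1)\big)$ mistakes. This is $O(w^3\log w)$, which is at most $w^4$ because $w$ is large. ∎

By (5) and the choice of $c$, we have $T\ge N^{c/(c+2)}\ge N^{1-\epsilon}$ and $w^4\le N^{4/c}\le N^\epsilon$. This proves the first assertion. For the second, apply the first with $\epsilon/3$ in place of $\epsilon$ and output $(C,T)$. Membership in PSPACE follows from (1). ∎

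We remark that the problem with gap $g$ can be solved by testing whether $\mathrm{Ldim}(C)\ge\lceil k/g\rceil$, where we may assume $k\le N$. By (1) this takes $O(\lceil N/g\rceil)$ alternations. PSPACE-hardness for a gap of $N^{1-o(1)}$ would therefore place PSPACE in polynomial time with a subpolynomial number of alternations.

## 5. PRIVATE LEARNING AND COMMUNICATION

Suppose Alice holds $\sigma$, Bob holds $\pi$, and they share a random string. Let $R^{\to}(C)$ be the least number of bits that Alice must send for Bob to compute $C(\sigma,\pi)$ with error at most $1/4$ on every input.

Let $\mathrm{SCDP}(C)$ be the least number of examples with which the collection can be PAC learned, with error and failure probability $1/4$, by a 1-differentially private algorithm. This means that changing one example changes the probability of any set of outputs by a factor of at most $e$. The algorithm may be inefficient and may output any hypothesis. We use the following result of Feldman and Xiao.

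**Lemma 5.1** ([6]). Up to absolute multiplicative and additive constants, $\mathrm{SCDP}(C)$ equals $R^\to(C)$, and $R^\to(C)$ is at least $\mathrm{Ldim}(C)$.

**Theorem 5.1.** For every constant $0<\epsilon<1$, it is PSPACE-hard to approximate $R^\to(C)$ or $\mathrm{SCDP}(C)$ within a factor $N^{1-\epsilon}$, even for circuits of VC dimension at most 1.

**Proof.** Use the reduction of Theorem 4.1 with parameter $\epsilon/3$. If $x\in L$, both quantities are $\Omega(N^{1-\epsilon/3})$ by Lemma 5.1. By the same lemma, it is enough to show that $R^\to(C)\le w^4\le N^{\epsilon/3}$ when $x\notin L$. Let $Q$ and $B$ be as in Claim 2.

**Protocol for evaluating $C$**

- Alice replaces $\sigma$ by its longest legal initial segment. She sends its length $\ell$ and the set $J=\mathrm{Dev}(\sigma)$.
- For each $i\in J$ she also sends a fingerprint of $(\sigma_1,\dots,\sigma_i)$, consisting of its inner products modulo 2 with two shared random strings.
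- Bob, whose point $\pi$ has length $\ell'$, checks that $\ell'\le\ell$ and that $\mathrm{Dev}(\pi)=J\cap\{1,\dots,\ell'\}$. If this set is nonempty, with largest element $i$, he also checks that $(\pi_1,\dots,\pi_i)$ has the fingerprint Alice sent for $i$. He outputs 1 if all checks succeed.

If $\pi\preceq\sigma$, Bob outputs 1. Suppose that $\pi\not\preceq\sigma$ but the first two checks succeed. The first position at which $\pi$ and $\sigma$ differ is a deviation of at least one of them, and hence of both. So $i$ exists, and the two histories differ within their first $i$ symbols. Their fingerprints then agree with probability $1/4$.

Alice sends at most $(B+1)\lceil\log(S+1)\rceil+2B\le w^4$ bits. ∎

Without privacy, the sample complexity at constant accuracy is proportional to the VC dimension. The same is true of one-way communication under the worst product distribution [13]. By [19], both can be approximated within a constant factor in AM. Theorem 5.1 shows that requiring privacy in the first case, or allowing correlated inputs in the second, makes the approximation problem PSPACE-hard. We do not claim that these two problems lie in PSPACE.

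## 6. LEARNERS WITH ORACLES

The collections of Theorem 4.1 are easy to learn from random examples. They have VC dimension at most 1, and the longest positive example, or the empty history if there is none, names a set consistent with the sample. We now show that learning them online with anything near the optimal number of mistakes is hard, even with a powerful oracle.

A learner here is given the circuit $C$. Call it *$\epsilon$-good* if it makes at most $N^{1-\epsilon}$ mistakes whenever $\mathrm{Ldim}(C)\le N^\epsilon$. Its running time per prediction is measured in terms of the size of $C$ and the number of examples seen. We also allow the learner to be designed for the particular collection, with unlimited preprocessing. In that case we require only that its first $N+1$ predictions be computed by a circuit whose size is a fixed polynomial in the size of $C$.

**Theorem 6.1.** Let $A$ be any oracle and let $0<\epsilon<1$.

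- If there is a deterministic $\epsilon$-good learner that runs in polynomial time with oracle $A$, then $\mathrm{PSPACE}\subseteq\mathrm{NP}^A$.
- If there is an $\epsilon$-good learner given by polynomial-size $A$-oracle circuits that depend arbitrarily on $C$, then $\mathrm{PSPACE}\subseteq(\Sigma_2^p)^A$.

In particular, neither exists for any $A\in\mathrm{PH}$ unless $\mathrm{PSPACE}=\mathrm{PH}$.

**Proof.** Let $L\in\mathrm{PSPACE}$. Apply Theorem 4.1 with parameter $\epsilon/2$, and put $k=\lfloor N^{1-\epsilon}\rfloor+1$. Say that a name and a sequence of $k$ points *defeat* a learner if all $k$ of its predictions are wrong. For either kind of learner, this can be checked in polynomial time with oracle $A$.

If $x\in L$, then $\mathrm{Ldim}(C)$ is an integer greater than $N^{1-\epsilon}$. It is therefore at least $k$, and every deterministic learner can be defeated. If $x\notin L$, then $\mathrm{Ldim}(C)\le N^\epsilon$, and an $\epsilon$-good learner cannot be defeated.

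Under the first hypothesis, $x\in L$ if and only if some name and sequence defeat the given learner. Thus $L\in\mathrm{NP}^A$.

Under the second, $x\notin L$ if and only if there is an oracle circuit of the stated size that no name and sequence defeat. This places the complement of $L$ in $(\Sigma_2^p)^A$, and PSPACE is closed under complement. ∎

Two algorithms from [14] show that little more can be proved. With a #P oracle, predicting by majority vote among the consistent names gives at most $N$ mistakes on every collection. With a PSPACE oracle, Littlestone's optimal algorithm gives at most $\mathrm{Ldim}(C)$.
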